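\documentclass[preprint,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\emp}{\boldsymbol{\bot}}
\newcommand{\tD}{\widetilde{\Delta}}

\begin{document}

\begin{frontmatter}

\title{Pareto-Optimal Half-batch Multiserver-job Scheduling\\ Beyond Exponential Job Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the half-batch multiserver-job model, Poisson arrivals that need all $n\ge2$ servers share a nonpreemptive system with an unlimited supply of one-server jobs. Wang and Grosof showed that convoy policies generate the Pareto frontier of large-job mean response time and small-job throughput when the small jobs are exponential. We study small-job size distributions with a density and finite variance.

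For every such distribution with decreasing hazard rate, every $n$, and every stable arrival rate, we prove that the whole frontier is generated by the policy that runs no small jobs and by \emph{age-threshold convoys}. These fill all idle servers whenever the number of waiting large jobs is below a threshold, which is nondecreasing in the ages of the running jobs. We also prove that ordinary convoys generate the frontier only in the exponential case, which disproves a conjecture of Wang and Grosof.

We then quantify the frontier in large systems. For unbounded sizes with rapidly varying tail, such as Weibull or lognormal sizes, the rescaled frontier converges to one explicit curve as $n\to\infty$, and ordinary convoys attain the limit. For power-law tails with index $\alpha>2$ and hazard rate $O(1/(1+a))$, we find the frontier up to constant factors when $n$ is large and the allowed excess response time $t$ is at least a constant multiple of $d=n^{1/(\alpha-1)}$. Here the use of ages reduces the lost throughput by a factor of order $\min\{n,\log(t/d)\}^{1/(\alpha(\alpha-1))}$.
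\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Before a supercomputer can run a job that needs the whole machine, the smaller jobs already running must finish. Servers fall idle one by one while the system waits for the last of them. Frequent drains waste capacity, and infrequent drains make the large jobs wait.

Wang and Grosof \cite{WG} isolated this trade-off in the half-batch multiserver-job (MSJ) model. Large jobs arrive as a Poisson process and need all $n$ servers, while one-server jobs are available without limit. They showed that the Pareto frontier is generated by $(k,n)$-convoys, which keep every server busy until $k$ large jobs are waiting and then drain the system.

Their theorem assumes exponential small jobs, so that every moment is an equally good time to begin a drain. Measured job sizes are often far from exponential, and the time for which a job has run predicts the time it still needs \cite{HD}. A scheduler can then wait for a moment when the drain promises to be short. It can resume work behind a straggler, or hold some servers idle in anticipation of a drain. Wang and Grosof explored nonexponential sizes by simulation. They conjectured that convoys remain optimal under a monotone hazard rate condition, and they suggested that anticipatory idling may help when sizes are highly variable. We therefore ask:

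\begin{center}
\begin{quote}
\textit{How should the servers be drained when the ages of the small jobs are informative, and how much is that information worth?}
\end{quote}
\end{center}

Throughout, small-job sizes have a density and finite variance, and $n\ge2$. Our main theorem gives the exact form of the optimal policies for every distribution with decreasing hazard rate. This class includes the hyperexponential and shifted Pareto distributions and the Weibull distributions with shape below $1$. The constant $k$ becomes a nondecreasing function $k(a)$ of the ages of the running jobs, and the scheduler fills \emph{all} idle servers exactly when fewer than $k(a)$ large jobs are waiting. It never needs to start a job on one server while holding another in reserve. The theorem is non-asymptotic and covers the entire frontier, although it does not give $k(a)$ in closed form.

The dependence on ages cannot be removed. For every nonexponential distribution, whatever the shape of its hazard rate, all sufficiently long $(k,n)$-convoys are strictly dominated. When the hazard rate increases without bound, their lost throughput exceeds the optimum by a factor that diverges with $k$.

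In large systems, the value of age information depends on the tail. If the sizes are unbounded and the tail is rapidly varying, the rescaled frontier has a limit that is the same for all such distributions, and ordinary convoys attain it. This gives a precise sense in which the policies of \cite{WG} are robust. Power-law tails with index $\alpha>2$ and hazard rate $O(1/(1+a))$ behave differently. A long convoy spends time of order $n^{1/(\alpha-1)}$ on each drain. A scheduler that watches the single statistic $\sum_i1/\Fb(a_i)$, where $\Fb$ is the size tail, lowers this gradually to $n^{1/\alpha}$ as it is allowed more delay. We prove that its trade-off is optimal up to constants, once $n$ is large and the allowed delay is a large enough multiple of $n^{1/(\alpha-1)}$.

\subsection{Outline}

Section~\ref{sec:prior} discusses earlier work. Section~\ref{sec:model} defines the model and the policies. Section~\ref{sec:main} states the theorems and outlines their proofs, which are given in Section~\ref{sec:proof}. Three technical lemmas are proved in the appendices.

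\section{Prior Work}
\label{sec:prior}

\subsection{Half-batch models}

The model, the $(k,n)$-convoys, and the exponential case are due to Wang and Grosof \cite{WG}, the closest work to ours. Their proof replicates an arbitrary policy by threshold policies and then uses concavity in the number of small jobs in service. Both steps rely on that number describing the state of the servers. We know of no earlier optimality result for this model with nonexponential small jobs. Call blending \cite{BK} also combines arrivals with unlimited background work, but every call uses one server, so no drain is needed.

\subsection{Open and saturated models}

For open MSJ models, heavy-traffic optimal policies are known when the set of jobs in service can be changed freely \cite{GSHS,XSRG}. Nonpreemptive policies include Randomized Timers \cite{Gh}, Markovian Service Rate policies \cite{CGB}, and Quickswap \cite{Quick}. Their analyses concern stability or the response time of a given policy. Zhang et al.\ \cite{Zh} study a different switching problem, for a saturated inference server, and treat a linearly increasing hazard rate in a fluid approximation. Starting jobs behind a straggler resembles backfilling \cite{Li}, which uses runtime estimates where we use only ages.

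\subsection{Single-server policies}

The large jobs see an $M/G/1$ queue with vacations. Threshold control of such queues goes back to Yadin and Naor \cite{YN}, and its optimality in vacation models was studied by Kella \cite{Ke} and by Federgruen and So \cite{FS}. In our problem the end of a vacation is itself the outcome of controlling $n$ parallel jobs. We use the classical decomposition of \cite{FC,BG} to reduce the problem to a single vacation.

\subsection{Monotone control}

Our structural argument uses the lattice methods of Topkis \cite{To}. Conclusions of a similar kind appear in maintenance theory, notably control limits for group maintenance \cite{AS} and the rule that machines of equal age are replaced together \cite{JZH}. There the machines interact through a shared cost of acting. Here the servers interact through the time at which the last one becomes free.

\section{Model}
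\label{sec:model}

\subsection{Half-batch model}

There are $n\ge2$ servers, and no job may be preempted. Large jobs need all $n$ servers and arrive as a Poisson process of rate $\lambda\in(0,1)$. Their sizes are i.i.d.\ copies of $S$, with $\E[S]=1$ and $\E[S^2]<\infty$.

Small jobs need one server and are always available. Their sizes are i.i.d.\ copies of $S_1$, which has a density, mean $1/\mu$, and $\E[S_1^2]<\infty$. We write $F$ for its distribution function, $\Fb=1-F$ for its tail, and $h$ for its hazard rate. We call $F$ \emph{DHR} if $h$ is nonincreasing and \emph{IHR} if $h$ is nondecreasing.

The \emph{age vector} $a=(a_1,\dots,a_n)$ records how long the small job on each server has been running. We put $a_i=\bot$ if server $i$ is idle, and write $\emp$ for the all-idle vector. We place $\bot$ below every age, including $0$, and order vectors coordinatewise. A vector is \emph{partial} if it has both busy and idle servers.

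\subsection{Control policies}

A policy may randomize and may use the whole observed history, but it does not know the size of an unfinished job. As in \cite{WG}, policies renew whenever a large job departs and leaves no large job behind, and their renewal cycles have finite mean length.

Let $\E[T]$ be the mean response time of large jobs and $X$ the throughput of small jobs. We measure these through the \emph{excess response time} and the \emph{throughput loss},
\[
\Delta=\E[T]-1-\frac{\lambda\E[S^2]}{2(1-\lambda)},
\qquad
\eps=1-\frac{X}{(1-\lambda)n\mu}.
\]
Thus $\Delta$ is the delay beyond that of an $M/G/1$ queue with no small jobs. The \emph{Pareto frontier} is the set of minimal points in the closure of the set of achievable pairs $(\Delta,\eps)\in\mathbb R^2$. We also write
\[
\eps^*(t)=\inf\{\eps^\pi:\Delta^\pi\le t\}.
\]

\subsection{Vacation rules}

A \emph{rule} begins at time $0$ with all servers idle, starts small jobs as it chooses, and stops at a time $\tau$ at which all servers are idle. We require $0<\E[\tau]<\infty$. A rule generates a policy: run the rule, serve large jobs until none is left, and repeat. A \emph{mixture} of rules picks one of them at random at time $0$.

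Let $N(v)$ count the large jobs that arrive in $[0,v]$, and let $M(v)$ be the number of busy servers at time $v$. Define
\[
B=\int_0^\tau M(v)\,dv,\qquad W=n\tau-B,\qquad C=\int_0^\tau N(v)\,dv .
\]
These are the busy server time, the wasted server time, and the cumulative wait of large jobs. Let $J$ be the number of small jobs started.

\subsection{Convoys}

The \emph{reserve rule} starts nothing and stops at the first arrival. It is the $(1,0)$-convoy of \cite{WG}, and it has $(\Delta,\eps)=(0,1)$.

The \emph{$(k,n)$-convoy}, which we also call an ordinary convoy, keeps all servers busy until the time $\Gamma_k$ of the $k$th arrival. It then starts nothing more and stops when all servers are idle. Let $\eps^{\mathrm c}(t)$ be the analogue of $\eps^*(t)$ for mixtures of ordinary convoys and the reserve rule.

\begin{definition}
A \emph{threshold function} is a symmetric nondecreasing function $k$ from partial age vectors to $\{1,2,\dots,\infty\}$ such that each set $\{a:k(a)>q\}$ is closed. The corresponding \emph{age-threshold convoy} starts $n$ jobs at time $0$. Whenever the age vector $a$ at time $v$ is partial and $N(v)<k(a)$, it starts a job on every idle server. It starts no other jobs, and it stops as soon as all servers are idle.
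\end{definition}

A constant threshold gives an ordinary convoy. A nonconstant threshold can abandon a drain. As a straggler ages, $k(a)$ may rise above the queue length, and all idle servers are then refilled.

\section{Main Results}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $F$ be DHR. For every $n\ge2$, every $\lambda\in(0,1)$, and every $S$ with finite variance, each point of the Pareto frontier is achieved by a mixture of at most two rules, each of which is an age-threshold convoy or the reserve rule. If $F$ is exponential, the thresholds can be taken constant.
\end{theorem}

The last sentence recovers the structural conclusion of \cite{WG}. Our next result shows that it holds for no other distribution. Let $R_1,\dots,R_n$ be i.i.d.\ with density $\mu\Fb$, and put
\[
w=\E\Big[n\max_iR_i-\sum_iR_i\Big],\qquad H_n=\sum_{j=1}^n\frac1j .
\]

\begin{theorem}
\label{thm:long}
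Fix $n\ge2$. The $(k,n)$-convoys satisfy $\Delta\to\infty$ and $\Delta\eps\to w/(2n)$ as $k\to\infty$.
\begin{enumerate}
\item[(a)] If $F$ is not exponential, then $\limsup_{t\to\infty}t\,\eps^*(t)<w/(2n)$. In particular, the $(k,n)$-convoy is strictly dominated for all large $k$.
\item[(b)] If $F$ is IHR and $h_\infty=\sup h\in(0,\infty]$, then
\[
\lim_{t\to\infty}t\,\eps^*(t)=\frac{H_n-1}{2h_\infty}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:iff}
For $n\ge2$ and $F$ with a density and finite variance, mixtures of ordinary convoys and the reserve rule generate the Pareto frontier if and only if $F$ is exponential.
\end{corollary}

The conjecture in \cite[Section~5.2]{WG} is worded for decreasing hazard rates, although it follows an example with increasing hazard rate. Corollary~\ref{cor:iff} disproves both readings. That example is a Weibull distribution with shape $1.5$, for which the limit in (b) is $0$.

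The remaining results concern large $n$, with $F$ and $\lambda$ fixed. Define
\[
\Phi(y)=\begin{cases}1-y/2,&0\le y\le1,\\ 1/(2y),&y\ge1.\end{cases}
\]

\begin{theorem}
\label{thm:rapid}
Suppose that $\Fb$ is positive everywhere and rapidly varying, meaning that $\Fb(cx)/\Fb(x)\to0$ as $x\to\infty$ for every $c>1$. Let $d_n$ be the largest solution of $nd\,\Fb(d)=1$. Then for every $y\ge0$,
\[
\lim_{n\to\infty}\eps^*(yd_n)=\lim_{n\to\infty}\eps^{\mathrm c}(yd_n)=\Phi(y).
\]
\end{theorem}

Rapid variation is Gnedenko's condition for sample maxima to be relatively stable \cite{Gn}. It holds for all Weibull, gamma, lognormal, and phase-type distributions.

Theorem~\ref{thm:rapid} also shows that one assertion of \cite[Theorem~4.1]{WG} needs a qualification: short convoys need not lie on the frontier, even for exponential sizes. In that case $d_n\sim(\log n)/\mu$, and the drain time divided by $d_n$ tends to $1$ in $L^2$. For fixed $k$, the $(k,n)$-convoy therefore has $\Delta/d_n\to1/2$ and $\eps\to1$, whereas $\Phi(1/2)=3/4$.

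We write $f\lesssim g$ if $f\le Kg$ for a constant $K$ that depends only on $F$ and $\lambda$, and $f\asymp g$ if $f\lesssim g\lesssim f$.

\begin{theorem}
\label{thm:power}
Suppose that $\Fb(a)\asymp(1+a)^{-\alpha}$ and $h(a)\lesssim1/(1+a)$, with $\alpha>2$. Put $d=n^{1/(\alpha-1)}$. There are constants $n_0$ and $K_0$, depending only on $F$ and $\lambda$, such that for all $n\ge n_0$ and $t\ge K_0d$,
\[
\eps^{\mathrm c}(t)\asymp\frac dt,
\qquad
\eps^*(t)\asymp\frac dt\,\Big(\min\Big\{n,\log\frac td\Big\}\Big)^{-\frac1{\alpha(\alpha-1)}} .
\]
The second order is attained by a rule that inspects the servers periodically and drains when $\sum_i1/\Fb(a_i)$ is below a threshold, or when a time limit is reached.
\end{theorem}

\subsection{Proof Overview}

\textit{Renewal cycles.} Every policy is dominated by one generated by a rule, and the performance of a rule is determined by $\E[C]$, $\E[W]$, and $\E[\tau]$ (Lemma~\ref{lem:rule}).

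\textit{Supermodularity.} For Theorem~\ref{thm:main} we first restrict decisions to a time grid. Under DHR, both things that can happen to a server preserve the order $\bot<\text{young}<\text{old}$. A start moves the server to the lowest busy state, and an older job is less likely to finish than a younger one. As a result, the value function is supermodular. Together with symmetry, this makes it convex in the number of jobs started, so the scheduler fills all idle servers or none. Supermodularity also makes the threshold monotone. A compactness argument removes the grid and reaches every extreme point of the frontier.

\textit{Long convoys.} A long convoy begins its drain at stationary ages. If the expected waste varies with the ages, it pays to wait a little longer for better ones. An orthogonality argument shows that it is constant only for exponential sizes.

\textit{Lower bounds.} In each case we show that $\E[W]$ is at least a multiple of $\E[\min\{\tau,x\}]$ for a suitable $x$, up to a small error. Lemma~\ref{lem:length} turns this into a bound on the frontier. For power laws we use the fact that $1/\Fb(\text{age})$, set to zero when the job finishes, is a martingale. A truncated sum of these terms is rarely small unless many servers have recently been idle, and it is unlikely to fall to zero quickly.

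\section{Proofs}
\label{sec:proof}

\subsection{Renewal cycles}

Number the small jobs in the order in which a rule starts them. Whether job $j$ is started is independent of the sizes of jobs $j,j+1,\dots$. Hence, for $g\ge0$,
\begin{equation}
\label{eq:wald}
\E\Big[\sum_{j\le J}g(S_{1,j})\Big]=\E[J]\,\E[g(S_1)],
\qquad\text{and in particular}\qquad
\E[J]=\mu\E[B]\le n\mu\E[\tau].
\end{equation}
The martingales of the Poisson process give
\begin{equation}
\label{eq:poisson}
\E[N(\tau)]=\E\big[(N(\tau)-\lambda\tau)^2\big]=\lambda\E[\tau],
\qquad
\E\big[N(\tau)(N(\tau)-1)\big]=2\lambda\E[C].
\end{equation}

\begin{lemma}
\label{lem:rule}
The policy generated by a rule has
\[
\Delta=\frac{\E[C]}{\lambda\E[\tau]},\qquad\eps=\frac{\E[W]}{n\E[\tau]}.
\]
For every policy with $\E[T]<\infty$, some rule has the same $\eps$ and no larger $\Delta$.
\end{lemma}

The proof is in \ref{app:rule}. From now on we consider only rules. By Lemma~\ref{lem:rule}, mixtures of two rules achieve the whole segment between their points $(\Delta,\eps)$.

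\begin{lemma}
\label{lem:length}
For a rule with $\Delta<\infty$, put $\tD=\E[\tau^2]/(2\E[\tau])$. Then
\begin{enumerate}
\item[(a)] $\big|\sqrt{1+2\lambda\Delta}-\sqrt{2\lambda\tD}\,\big|\le1$ and $\E[\tau^2]\le4\tD^2$;
\item[(b)] $\E[\min\{\tau,x\}]\ge\Phi(\tD/x)\,\E[\tau]$ for every $x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:poisson}, the squared $L^2$ norms of $N(\tau)$, of $\lambda\tau$, and of their difference are $\lambda\E[\tau]$ times $1+2\lambda\Delta$, $2\lambda\tD$, and $1$. The triangle inequality gives the first claim. Jensen's inequality gives $\E[\tau]\le2\tD$, and hence the second.

Part (b) is a form of Gauss's inequality for monotone densities. For $s\ge2x$ we have $\min\{\tau,x\}\ge2x\tau/s-x\tau^2/s^2$. Take expectations with $s=2\max\{x,\tD\}$.
\end{proof}

\subsection{Supermodularity}

In this subsection $F$ is DHR. Fix $\theta>0$, and define the \emph{gain} of a rule as
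\begin{equation}
\label{eq:gain}
\frac{\theta\E[B]-\E[C]}{\E[\tau]}=\theta n-(\lambda\Delta+\theta n\eps).
\end{equation}
A \emph{$\delta$-rule} starts jobs and stops only at multiples of $\delta$. Let $\gamma$ and $\gamma_\delta$ be the suprema of the gain over all rules and over all $\delta$-rules. The reserve rule shows that $\gamma\ge0$.

\begin{lemma}
\label{lem:grid}
As $\delta\to0$, $\gamma_\delta\to\gamma$.
\end{lemma}

The proof is in \ref{app:limits}. Now fix $\delta$ with $\gamma_\delta>0$. For an integer $q\ge0$ and $a\in\{\bot,0,\delta,2\delta,\dots\}^n$, let
\[
V(q,a)=\sup\,\E\int_0^\tau\big(\theta M(v)-q-N(v)-\gamma_\delta\big)\,dv .
\]
The supremum is over grid controls that begin with age vector $a$, and $\tau=0$ is allowed if $a=\emp$. Controls with $\E[\tau]=\infty$ have value $-\infty$. The definition of $\gamma_\delta$ gives $V(q,\emp)=0$ for all $q$.

This is a Markov decision problem with countably many states and finitely many actions in each. Let $\mathcal A(a)$ be the set of vectors obtained from $a$ by changing any set of coordinates from $\bot$ to $0$. For a function $f(q,a)$, define
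\[
(Uf)(q,b)=\sum_ir(b_i)-(q+\gamma_\delta)\delta-\frac{\lambda\delta^2}2+\E\big[f(q+N(\delta),b^+)\big].
\]
Here $r(\bot)=0$, and $r(b_i)=\theta\int_0^\delta\Fb(b_i+v)\,dv/\Fb(b_i)$ for a busy server. The next age vector $b^+$ is built from independent uniform variables $\xi_i$ on $[0,1]$:
\begin{equation}
\label{eq:next}
b_i^+=\begin{cases}b_i+\delta,&\text{if }b_i\ne\bot\text{ and }\xi_i\le\Fb(b_i+\delta)/\Fb(b_i),\\ \bot,&\text{otherwise.}\end{cases}
\end{equation}
The Bellman operator is $(\mathcal Tf)(q,a)=\max_{b\in\mathcal A(a)}(Uf)(q,b)$, where the stopping value $0$ is included in the maximum if $a=\emp$.

We use the following facts about negative dynamic programming \cite{St}, \cite[Section~7.3]{Pu}. Suppose that the state space is countable, the action sets are finite, and all rewards are nonpositive. Then value iteration from zero converges to the optimal value, the optimal value satisfies the Bellman equation, and every stationary policy that attains the maximum in that equation is optimal.

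To apply these facts, put $\zeta(q)=\E\int_0^\infty(\theta n-q-N(v))^+dv<\infty$. The reward of one step is at most $\zeta(q)-\E[\zeta(q+N(\delta))]$. Subtract this amount from each step, and subtract $\zeta(q)$ on stopping. All rewards become nonpositive, and the value of every control falls by $\zeta$ of the initial queue length. Hence $\mathcal T^j\zeta\to V$ and $V=\mathcal TV$, and maximizing actions are optimal. The function $V$ is finite, because $V\le\zeta$ and an immediate drain has finite value.

Let $\mathcal S$ be the class of functions $f(q,a)$ that are symmetric in $a$, nonincreasing in $q$, and satisfy
\begin{equation}
\label{eq:super}
f(q\wedge q',a\vee a')+f(q\vee q',a\wedge a')\ge f(q,a)+f(q',a').
\end{equation}

\begin{lemma}
\label{lem:super}
Both $V$ and $UV$ belong to $\mathcal S$.
\end{lemma}

\begin{proof}
The class $\mathcal S$ contains $\zeta$ and is closed under pointwise limits. It suffices to show that $f\in\mathcal S$ implies $Uf\in\mathcal S$ and $\mathcal Tf\in\mathcal S$. Symmetry and monotonicity in $q$ are clearly preserved, so we check \eqref{eq:super}.

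Under DHR, $\Fb(x+\delta)/\Fb(x)$ is nondecreasing in $x$. For fixed $\xi_i$, the map $b_i\mapsto b_i^+$ in \eqref{eq:next} is therefore nondecreasing. Consequently $b\mapsto b^+$ commutes with $\vee$ and $\wedge$, and the last term of $Uf$ satisfies \eqref{eq:super}. Each other term depends on a single coordinate and satisfies \eqref{eq:super} with equality. Thus $Uf\in\mathcal S$.

The feasible pairs $(a_i,b_i)$ form the chain $(\bot,\bot)<(\bot,0)<(0,0)<(\delta,\delta)<\cdots$. Hence
\begin{equation}
\label{eq:lattice}
b\in\mathcal A(a),\ b'\in\mathcal A(a')
\quad\Longrightarrow\quad
b\vee b'\in\mathcal A(a\vee a'),\ \ b\wedge b'\in\mathcal A(a\wedge a').
\end{equation}
If the maxima at $(q,a)$ and $(q',a')$ are attained by $b$ and $b'$, then \eqref{eq:lattice} and the inequality for $Uf$ give \eqref{eq:super} for $\mathcal Tf$.

Otherwise one maximum, say the first, is attained by stopping. Then $a=\emp$ and $\mathcal Tf(q,a)=0$. In this case \eqref{eq:super} follows from $\mathcal Tf(q\vee q',\emp)\ge0$ and $\mathcal Tf(q\wedge q',a')\ge\mathcal Tf(q',a')$.
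\end{proof}

A \emph{grid convoy} is an age-threshold convoy that acts only at multiples of $\delta$.

\begin{lemma}
\label{lem:gridopt}
If $\gamma_\delta>0$, some grid convoy has gain $\gamma_\delta$.
\end{lemma}

\begin{proof}
Let $\hat a\in\mathcal A(a)$ be the vector with every idle server filled. Call $(q,a)$ a \emph{fill state} if $\hat a$ maximizes $UV(q,\cdot)$ over $\mathcal A(a)$.

\emph{All or nothing.} By symmetry, the value of starting $j$ jobs at $(q,a)$ is a function $u(j)$ of $j$ alone. Apply \eqref{eq:super} to two choices of $j+1$ servers that have $j$ servers in common. This gives $u(j+2)+u(j)\ge2u(j+1)$. So $u$ is convex, and either $\hat a$ or $a$ is a maximizer.

\emph{Monotonicity.} Let $(q,a)$ be a fill state, and let $q'\le q$ and $a'\ge a$. If $b$ is a maximizer at $(q',a')$, then
\[
UV(q',\hat a\vee b)-UV(q',b)\ge UV(q,\hat a)-UV(q,\hat a\wedge b)\ge0,
\]
since $\hat a\wedge b\in\mathcal A(a)$. The vector $\hat a\vee b$ belongs to $\mathcal A(a')$ and has no idle server. Thus $(q',a')$ is a fill state.

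\emph{The first action.} Take $\delta$-rules with positive gains tending to $\gamma_\delta$. Conditioning on $\tau>0$ does not change a gain, so we may assume that they do not stop at time $0$. They have $\lambda\Delta\le\theta n$, so their means $\E[\tau]$ are bounded by Lemma~\ref{lem:length}(a). Their values $(\text{gain}-\gamma_\delta)\E[\tau]$ therefore tend to $0$. This shows that $\max_{b\in\mathcal A(\emp)}UV(0,b)=0$. Since $UV(0,\emp)<0$, the state $(0,\emp)$ is a fill state, and filling has value $0$.

Let $k(a)$ be the number of $q\ge0$ for which $(q,a)$ is a fill state. We have shown that $k\ge1$, that $k$ is symmetric and nondecreasing, and that the fill states are those with $q<k(a)$. Extend $k$ to real ages by rounding each age down to the grid. The resulting grid convoy fills at time $0$ and afterwards takes only maximizing actions, including stopping at $\emp$. Its value is $0$, so its gain is $\gamma_\delta$.
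\end{proof}

\begin{lemma}
\label{lem:compact}
Let $\pi_j$ be a sequence of age-threshold convoys, or of grid convoys with mesh $\delta_j\to0$, whose points $(\Delta,\eps)$ converge to $(t,e)\in\mathbb R^2$. Then some age-threshold convoy has $\Delta\le t$ and $\eps=e$. If the thresholds of the $\pi_j$ depend only on the number of busy servers, so does its threshold.
\end{lemma}

The proof is in \ref{app:limits}.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\mathcal K$ be the closure of the achievable set plus $[0,\infty)^2$. It is a closed convex subset of $[0,\infty)^2$. Its minimal points form the frontier, and its extreme points are minimal.

Let $p$ be an exposed point of $\mathcal K$, that is, the unique minimizer of a linear function. Both coefficients of that function must be positive, so we may write it as $\lambda\Delta+\theta n\eps$ with $\theta>0$. By \eqref{eq:gain}, its minimum is $\theta n-\gamma$. If $\gamma=0$, the reserve rule attains the minimum and achieves $p$. If $\gamma>0$, Lemmas~\ref{lem:grid} and~\ref{lem:gridopt} give grid convoys whose gains tend to $\gamma$ as $\delta\to0$. Their points are bounded, and by uniqueness they converge to $p$. Lemma~\ref{lem:compact} and the minimality of $p$ give an age-threshold convoy that achieves $p$.

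Every extreme point of a closed convex set is a limit of exposed points \cite[Theorem~18.6]{Ro}. A second application of Lemma~\ref{lem:compact} shows that every extreme point is achieved by an age-threshold convoy or the reserve rule.

Since $\mathcal K$ contains no line, it is the convex hull of its extreme points plus $[0,\infty)^2$ \cite[Theorem~18.5]{Ro}. A minimal point is therefore a convex combination of extreme points. These all lie on a supporting line through that point, so two of them suffice.

If $F$ is exponential, then $UV$ depends on the ages only through the number of busy servers. The same is then true of every threshold constructed above. Let $k$ be the threshold when $n-1$ servers are busy. Before $\Gamma_k$, each finished job is replaced at once. After $\Gamma_k$, monotonicity prevents any start. This is the $(k,n)$-convoy.\qed

\subsection{Long convoys}

We use the following variant of a convoy. An \emph{inspection convoy} with parameters $(k,s,m,G)$ keeps all servers busy and inspects the ages at times $\Gamma_k+s,\dots,\Gamma_k+ms$. It begins a final drain at the first inspection with $a\in G$. If there is none, we say that it \emph{fails}, and it drains at the last inspection. For both ordinary and inspection convoys, $I$ denotes the duration of the drain, so $W\le nI$.

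Until the drain, these rules agree with the \emph{always-busy system}, which consists of $n$ independent renewal processes and is independent of the arrivals. Let $\kappa<\infty$ bound the expected number of starts on one of its servers in a unit interval. Summing over the start time of the current job shows that, at any fixed time, the age $A$ and the remaining size $R$ on one server satisfy
\begin{equation}
\label{eq:renewal}
\E[g(A)]\le\kappa\sum_{j\ge0}\ \sup_{j\le a\le j+1}g(a)\Fb(a)\quad(g\ge0),
\qquad
\Prob(R>v)\le\kappa\sum_{j\ge0}\Fb(v+j).
\end{equation}
The last bound is integrable in $v$, so the remaining sizes are uniformly integrable over time.

Because $F$ has a density, the law of $(A,R)$ converges in total variation to its stationary law from every initial age \cite[Chapter~VI]{As}. Both stationary marginals have density $\mu\Fb$. In particular, the stationary age vector sampled at integer times is mixing, and so it almost surely visits every set of positive stationary probability.

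Let $F_x$ be the distribution function of the remaining size at age $x$. The expected waste of a drain that begins with all servers busy at ages $a$ is
\[
D(a)=n\int_0^\infty\Big(1-\prod_iF_{a_i}(v)\Big)dv-\sum_i\int_0^\infty\big(1-F_{a_i}(v)\big)\,dv .
\]
Let $\mathbf A=(A_1,\dots,A_n)$ be the stationary age vector. Then $w=\E[D(\mathbf A)]$. Put $w_{\min}=\operatorname{ess\,inf}D(\mathbf A)$.

\begin{lemma}
\label{lem:rigid}
If $w_{\min}=w$, then $F$ is exponential.
\end{lemma}

\begin{proof}
The hypothesis says that $D=D(\mathbf A)$ is almost surely constant. Write $F_e(v)=\E[F_{A_1}(v)]=\mu\int_0^v\Fb$. Almost surely,
\[
0=\E[D\mid A_1,A_2]-\E[D\mid A_1]-\E[D\mid A_2]+\E[D]
=-n\int_0^\infty(F_{A_1}-F_e)(F_{A_2}-F_e)\,F_e^{\,n-2}\,dv .
\]
Thus $F_{A_1}-F_e$ and $F_{A_2}-F_e$ are i.i.d.\ and almost surely orthogonal in the separable Hilbert space $L^2(F_e^{n-2}dv)$. If their law had a nonzero point in its support, both would lie near it with positive probability, and their inner product would be positive. Hence both vanish almost surely.

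Since $F_e>0$ on $(0,\infty)$, it follows that $F_x=F_e$ for almost every $x$ near $0$. Letting $x\to0$ gives $F=F_e$. So $F'=\mu\Fb$, and $F$ is exponential.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Consider an ordinary convoy, or an inspection convoy with $s=1$ and fixed $m$ and $G$. Let $k\to\infty$. The drain is no longer than the largest job started, so \eqref{eq:wald} gives $\E[I^2]\le\E[J]\E[S_1^2]=O(k)$. Therefore $\lambda\tau/k\to1$ in $L^2$. By Lemmas~\ref{lem:rule} and~\ref{lem:length}(a),
\begin{equation}
\label{eq:long}
\Delta\sim\frac k{2\lambda},\qquad\Delta\eps\sim\frac{\E[W]}{2n}.
\end{equation}
For ordinary convoys, convergence to stationarity and uniform integrability give $\E[W]\to w$. This proves the first assertion.

Fix $w'>w_{\min}$ and take $G=\{a:D(a)\le w'\}$. The inspection convoy has $\E[W]\le w'+n\E[I;\text{failure}]$. As $k\to\infty$, the failure probability tends to the probability that the stationary ages miss $G$ at $m$ successive integer times. This tends to $0$ as $m\to\infty$. By uniform integrability, $\limsup_k\E[I;\text{failure}]$ tends to $0$ as well. Now \eqref{eq:long} gives
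\begin{equation}
\label{eq:wmin}
\limsup_{t\to\infty}t\,\eps^*(t)\le\frac{w_{\min}}{2n}.
\end{equation}
Together with Lemma~\ref{lem:rigid}, this proves (a).

For (b), let all ages approach the right endpoint of the support. The remaining sizes converge in distribution to exponentials of rate $h_\infty$, or to $0$ if $h_\infty=\infty$. They are stochastically bounded by $S_1$. Hence $D(a)\to n(H_n-1)/h_\infty$, and \eqref{eq:wmin} gives the upper bound.

For the lower bound we may assume that $h_\infty<\infty$. Put
\[
\varphi(m)=\sum_{j=1}^m\frac{n-j}{jh_\infty},\qquad\text{so that}\qquad\varphi(n)=\frac{n(H_n-1)}{h_\infty}.
\]
With $m$ busy servers, completions occur at rate at most $mh_\infty$. So under any rule, $\varphi(M)$ decreases in expectation at rate at most $n-M$, which is the rate at which waste accrues. Starts do not decrease $\varphi(M)$, and $\varphi(M(\tau))=0$. From the first time that all servers are busy, the expected remaining waste is therefore at least $\varphi(n)$. If there is no such time, then $W\ge\tau$. Hence $\E[W]\ge\E[\min\{\tau,\varphi(n)\}]$. By Lemma~\ref{lem:length}, every rule with $\Delta\le t$ has $n\eps\ge(1-o(1))\varphi(n)/(2t)$, uniformly as $t\to\infty$.
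\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Theorem~\ref{thm:main} covers the exponential case. Suppose that $F$ is not exponential. The frontier contains points with arbitrarily small $\eps$. The reserve rule and each ordinary convoy have $\eps>0$, so a mixture that achieves such a point must give positive weight to a convoy with large $k$. By Theorem~\ref{thm:long}(a), that convoy is strictly dominated, and hence so is the mixture.
\end{proof}

\subsection{Rapidly varying tails}

We first record a consequence of \eqref{eq:wald}. Call a job \emph{long} if its size exceeds a given level $\ell$. Let $P_\ell$ be the probability that a rule starts a long job. Let $B_\ell$ be the total size of the jobs it starts up to and including the first long one, or of all its jobs if none is long. The expected number of these jobs is $P_\ell/\Fb(\ell)$. A long job forces $\tau>\ell$. Therefore
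\begin{equation}
\label{eq:first}
\E[B_\ell]=\frac{P_\ell}{\mu\Fb(\ell)},\qquad P_\ell\le\frac{\E[\min\{\tau,\ell\}]}{\ell}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rapid}]
Write $d=d_n$, and note that $d\to\infty$.

\emph{Upper bound on $\eps^{\mathrm c}$.} Fix $r\ge1$ and use the $(k,n)$-convoy with $k=\lceil\lambda rd\rceil$. Then $\Gamma_k/d\to r$ in $L^2$, and $\E[J]=O(nd)$. For $c>1$, rapid variation gives $\Fb(c^jd)\le\rho_n^j\Fb(d)$ for all $j\ge1$, where $\rho_n\to0$. Hence
\[
\E\big[((S_1-cd)^+)^2\big]\le2\sum_{j\ge1}c^{2j+2}d^2\,\Fb(c^jd)=o\big(d^2\Fb(d)\big).
\]
By \eqref{eq:wald} and $nd\Fb(d)=1$, we get $\E[((I-cd)^+)^2]=o(d^2)$. Since $c>1$ is arbitrary, $\|(I-d)^+\|_2=o(d)$. It follows that
\[
\eps\le\frac{\E[I]}{\E[\Gamma_k]+\E[I]}\le\frac1{r+1}+o(1),
\qquad
\E[\tau^2]\le(r+1)d\,\E[\tau]+o(d^2).
\]
Lemma~\ref{lem:length}(a) now gives $\Delta\le(r+1)d/2+o(d)$. For $y>1$, let $r$ increase to $2y-1$. For $y\le1$, mix the convoy for $r=1$ with the reserve rule. In both cases $\limsup_n\eps^{\mathrm c}(yd)\le\Phi(y)$.

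\emph{Lower bound on $\eps^*$.} Fix $\eta\in(0,1/3)$. Put $\ell=(1-\eta)d$, $x=(1-2\eta)d$, and $p=\Fb(\ell)$. Rapid variation gives $ndp\to\infty$. By \eqref{eq:first},
\begin{equation}
\label{eq:rare}
P_\ell/p=o(n)\,\E[\tau].
\end{equation}
This estimate and those below are uniform over rules. We claim that the expected busy server time during $[(\tau-x)^+,\tau]$ is $o(n)\E[\tau]$.

By \eqref{eq:wald}, jobs larger than $\eta d$ contribute at most $n\mu\E[\tau]\,\E[S_1;S_1>\eta d]=o(n)\E[\tau]$. Any other job that runs during this interval starts no earlier than $\tau-\ell$, so it comes after every long job. It remains to bound the total size of the jobs that come after every long job. If no long job is started, this total is $B_\ell$, which is covered by \eqref{eq:first} and \eqref{eq:rare}.

For the other case, let $\Sigma_i$ be the total size of the jobs strictly between the $i$th and $(i+1)$th long jobs in the infinite sequence of sizes. It is a geometric sum, with $\E[\Sigma_i^2]\le2\E[S_1^2]/p^2$. It is independent of whether the $i$th long job is started. For any $K>0$, the total size after the last long job is at most
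\[
\frac Kp+\frac pK\sum_i\Sigma_i^2\,\mathbf 1\{\text{the $i$th long job is started}\}.
\]
The expected number of long jobs started is $p\E[J]$. So this case contributes at most
\[
\frac{KP_\ell}p+\frac{2\E[S_1^2]}K\,\E[J]
\le\Big(o(1)+\frac{2\mu\E[S_1^2]}K\Big)n\E[\tau].
\]
Letting $n\to\infty$ and then $K\to\infty$ proves the claim.

Consequently $\E[W]\ge n\E[\min\{\tau,x\}]-o(n)\E[\tau]$. If $\Delta\le yd$, Lemma~\ref{lem:length} gives $\eps\ge\Phi(y/(1-2\eta))-o(1)$. Let $\eta\to0$, and recall that $\eps^*\le\eps^{\mathrm c}$.
\end{proof}

\subsection{Power-law tails}

In this subsection we assume the hypotheses of Theorem~\ref{thm:power}, and we write
\[
\beta=\alpha-1,\qquad d=n^{1/\beta},\qquad L=\min\{n,\log(t/d)\},\qquad x_*=d\,L^{-1/(\alpha\beta)}.
\]
By increasing $n_0$ and $K_0$, we may assume that $L$ exceeds any given constant. For $y\ge1$ and $v\ge0$, \eqref{eq:renewal} gives
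\begin{equation}
\label{eq:powerrenewal}
\Prob(A>y)\lesssim y^{-\beta},\qquad
\E\big[1/\Fb(A);A\le y\big]\lesssim y,\qquad
\Prob(R>v)\lesssim(1+v)^{-\beta}.
\end{equation}

The first lemma says that a period of high utilization leaves stragglers behind.

\begin{lemma}
\label{lem:stragglers}
There is a constant $c_0\in(0,1]$ with the following property. Let $y\ge1$ and $\eta=c_0y^{-\beta}$, and condition on the history of any rule up to time $v$. The probability is at most $e^{-\eta n/4}$ that both of the following occur:
\begin{enumerate}
\item[(i)] the busy server time in $[v,v+y]$ is at least $ny/2$;
\item[(ii)] at most $\eta n/4$ of the jobs that run during $[v,v+y]$ are still running at time $v+2y$.
\end{enumerate}
\end{lemma}

\begin{proof}
List the jobs running at time $v$, followed by the jobs started during the window in order. Let $\sigma_j$ be the remaining size of job $j$ when it enters the window. Put $u_j=\min\{\sigma_j,y\}/y$ and $\chi_j=\mathbf 1\{\sigma_j>2y\}$. For every age $a$ and every $s\le y$,
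\[
\frac{\Fb(a+s)}{\Fb(a+2y)}\lesssim\Big(\frac{1+a+2y}{1+a+s}\Big)^\alpha\le\Big(\frac{1+2y}{1+s}\Big)^\alpha .
\]
Integrate over $s\in[0,y]$. For small enough $c_0$, this gives $\E[\chi_j]\ge4\eta\E[u_j]$, conditionally on the arrivals, the randomization of the rule, and the sizes of the earlier jobs in the list. Since $\eta\le1$,
\[
e^{\eta u_j-\chi_j}\le1+2\eta u_j-(1-e^{-1})\chi_j .
\]
The right side has conditional mean at most $1$. So the partial products form a nonnegative supermartingale, and $\E[\exp\sum_j(\eta u_j-\chi_j)]\le1$. Under (i) and (ii) we have $\sum_ju_j\ge n/2$ and $\sum_j\chi_j\le\eta n/4$. Markov's inequality completes the proof.
\end{proof}

The second lemma limits how quickly the system can empty. For $x\ge1$, define
\[
\psi(a)=\min\Big\{1,\frac{\Fb(x)}{\Fb(a)}\Big\},\qquad
Y(v)=\sum_{i\text{ busy}}\psi(a_i(v)),\qquad
\Lambda=\int_0^\tau\mathbf 1\{Y(v)<2\}\,dv .
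\]

\begin{lemma}
\label{lem:drift}
Under every rule and for every $x\ge1$, $\E[\min\{\tau,x\}]\lesssim\E[\Lambda]$.
\end{lemma}

\begin{proof}
The hypotheses on $F$ give $h(a)\psi(a)\lesssim1/x$ for all $a$. Let $f(Y)=((1-Y)^+)^2$. Starting a job does not increase $f(Y)$.

For a job of age $a<x$ we have $\psi'=h\psi$ almost everywhere. Its contribution to the drift of $f(Y)$ is
\[
h(a)\big[f(Y-\psi(a))-f(Y)+\psi(a)f'(Y)\big]\le h(a)\psi(a)^2\lesssim\psi(a)/x .
\]
A job of age $a\ge x$ has $\psi(a)=1$ and contributes at most $h(a)\lesssim\psi(a)/x$. All contributions vanish when $Y\ge2$. The total drift is therefore at most a constant times $\mathbf 1\{Y<2\}/x$.

Let $E$ be the event that $Y\ge1$ at some time before $\tau$. On $E$, the process $f(Y)$ equals $0$ at the first such time and equals $1$ at $\tau$. Dynkin's formula applies because the drift is bounded and $\E[\tau]<\infty$. It gives $\Prob(E)\lesssim\E[\Lambda]/x$. Off $E$ we have $\tau=\Lambda$. Thus $\E[\min\{\tau,x\}]\le x\Prob(E)+\E[\Lambda]\lesssim\E[\Lambda]$.
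\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
By Lemma~\ref{lem:length}, a rule with $\Delta\le t$ satisfies
\begin{equation}
\label{eq:convert}
\E[\min\{\tau,x\}]\gtrsim\frac xt\,\E[\tau]\qquad\text{whenever }x\lesssim t .
\end{equation}

\emph{Lower bound on $\eps^*$.} Choose $c_1\in(0,1]$ such that $\Fb(x)/\Fb(y)\ge c_1(y/x)^\alpha$ whenever $x\ge y\ge1$. Define $y$ by $y^\beta=c_0c_1n/(8L)$.

Suppose first that $y<1$. Then $L\asymp n$ and $x_*\asymp n^{1/\alpha}$. Choose $x$ with $\Fb(x)=4/n$, so that $x\asymp x_*$. Every running job has $\psi\ge4/n$, and hence $Y<2$ implies $M<n/2$. Therefore $\Lambda\le2W/n$. Lemma~\ref{lem:drift} and \eqref{eq:convert} give $\eps\gtrsim x_*/t$.

Suppose now that $y\ge1$. Then $L<n$, so $L=\log(t/d)$. Choose $x=yL^{1/\alpha}\asymp x_*$. A job of age at least $y$ has $\psi\ge c_1/L$, and in Lemma~\ref{lem:stragglers} we have $\eta n/4=2L/c_1$. Consequently $Y(v+2y)<2$ implies condition (ii) of that lemma.

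If condition (i) fails at $v\le\tau-2y$, then the waste in $[v,v+y]$ exceeds $ny/2$. By Fubini's theorem, the set of such $v$ has measure at most $2W/n$. For the remaining $v$, apply Lemma~\ref{lem:stragglers} on the event $\{\tau>v\}$ and integrate. This gives
\begin{equation}
\label{eq:Lambda}
\E[\Lambda]\le\E[\min\{\tau,2y\}]+\frac{2\E[W]}n+e^{-2L}\E[\tau].
\end{equation}

To bound the first term, use \eqref{eq:first} with $\ell=x$. If no long job is started, then $n\tau=W+B_x$. Also $1/(n\Fb(x))\lesssim y^\alpha L/n\le y$. Hence
\[
\E[\min\{\tau,2y\}]\le\frac{\E[W]+\E[B_x]}n+2yP_x
\lesssim\frac{\E[W]}n+L^{-1/\alpha}\,\E[\min\{\tau,x\}].
\]
Combine this with \eqref{eq:Lambda} and Lemma~\ref{lem:drift}. For large $L$, the term containing $L^{-1/\alpha}$ can be absorbed on the left, leaving
\[
\E[\min\{\tau,x\}]\lesssim\frac{\E[W]}n+e^{-2L}\E[\tau].
\]
By \eqref{eq:convert}, $x_*/t\lesssim\eps+e^{-2L}$. For large $L$, the term $e^{-2L}=(d/t)e^{-L}$ is negligible compared with $x_*/t$. Thus $\eps\gtrsim x_*/t$.

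\emph{Upper bound on $\eps^*$.} Let $r\ge d$, and use the inspection convoy with
\[
k=\lceil\lambda r\rceil,\qquad s=\sqrt{rd},\qquad m=\lfloor\sqrt{r/d}\rfloor,\qquad
G=\Big\{a:\sum_i1/\Fb(a_i)\le z\Big\},
\]
where $z$ is chosen below. We have $\E[\tau]\ge r$ and $\E[J]\lesssim nr$. By \eqref{eq:wald},
\[
\E[I^2]\le r^2+\E[J]\,\E[S_1^2;S_1>r]\lesssim r^2(1+nr^{-\beta})\lesssim r^2 .
\]
Thus $\E[\tau^2]\lesssim r^2$, and $\Delta\lesssim r$. We fix $r\asymp t$ so that $\Delta\le t$, which is compatible with $r\ge d$ when $K_0$ is large. It remains to show that $\E[I]\lesssim x_*$.

By \eqref{eq:powerrenewal}, we can choose a new $y\asymp(n/L)^{1/\beta}$, with $y\ge1$, such that $\Prob(A>y)\le L/(8n)$ at all times. In the always-busy system, condition on the history up to time $\Gamma_k+js$ and on the sizes of the jobs then running. Suppose that all remaining sizes are at most $s$. At the next inspection the ages are then independent, and each satisfies \eqref{eq:renewal}. They are all at most $y$ with probability at least $(1-L/(8n))^n\ge e^{-L/4}$. Given that event, the mean of $\sum_i1/\Fb(a_i)$ is $O(ny)$. By Markov's inequality, for a suitable $z\asymp ny$ the inspection succeeds with probability at least $\frac12e^{-L/4}\ge\frac12(d/t)^{1/4}$.

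By \eqref{eq:powerrenewal}, the probability that some remaining size exceeds $s$ at one of the times $\Gamma_k+js$, $0\le j<m$, is $O(mns^{-\beta})=O((d/t)^{(\beta-1)/2})$. The failure probability $p_{\mathrm f}$ therefore satisfies
\[
p_{\mathrm f}\le\exp\Big(-\frac m2\Big(\frac dt\Big)^{1/4}\Big)+O\big((d/t)^{(\beta-1)/2}\big)\lesssim(d/t)^{(\beta-1)/2}.
\]
After a successful inspection, the conditional probability that $I>v$ is at most $\sum_i\Fb(a_i+v)/\Fb(a_i)\le z\Fb(v)$. For failures we use \eqref{eq:powerrenewal} at the last inspection. Together these give
\[
\E[I]\lesssim\int_0^\infty\min\{1,zv^{-\alpha}\}\,dv+\int_0^\infty\min\{p_{\mathrm f},(d/v)^\beta\}\,dv
\lesssim z^{1/\alpha}+d\,p_{\mathrm f}^{\,1-1/\beta}.
\]
The first term is of order $x_*$. The second is at most a constant times $d$ times a positive power of $d/t$. It is $O(x_*)$ because $L\le\log(t/d)$. Hence $\eps\le\E[I]/r\lesssim x_*/t$.

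\emph{Ordinary convoys.} The $(\lceil\lambda r\rceil,n)$-convoy has $\Delta\lesssim r$ by the same calculation, and $\E[I]\lesssim d$ by \eqref{eq:powerrenewal}. Thus $\eps^{\mathrm c}(t)\lesssim d/t$.

Conversely, consider any $(k,n)$-convoy. Given the ages at time $\Gamma_k$, the remaining sizes $R_i$ are independent, with tails $\Fb(a_i+v)/\Fb(a_i)\gtrsim(1+v)^{-\alpha}$. Hence $\E[I]\gtrsim n^{1/\alpha}$. On the other hand, $\E[R_i]\lesssim1$ by \eqref{eq:powerrenewal}. For large $n$ it follows that
\[
\E[W]=n\E[I]-\sum_i\E[R_i]\ge n\E[I]/2 .
\]
Next, condition on $\Gamma_k$ and put $y=\min\{\Gamma_k,d\}$. If $y\ge1$, apply Lemma~\ref{lem:stragglers} to the always-busy system on $[\Gamma_k-y,\Gamma_k]$. Since $ny^{-\beta}\ge1$, it shows that $I\ge y$ with probability at least $1-e^{-c_0/4}$. Therefore
\[
\E[\min\{\tau,d\}]\le\E[\min\{\Gamma_k,d\}]+\E[I]\lesssim1+\E[I]\lesssim\E[W]/n .
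\]
The inequality $\E[\min\{\tau,d\}]\lesssim\E[W]/n$ also holds for the reserve rule, and it is preserved by mixing. By \eqref{eq:convert}, $\eps^{\mathrm c}(t)\gtrsim d/t$.
\end{proof}

\section{Conclusion}

An ordinary convoy has two features: it uses all servers or drains all servers, and it decides between these by counting large jobs alone. The first feature remains optimal for every DHR distribution with finite variance. Among distributions with a density and finite variance, convoys with both features generate the frontier only in the exponential case. In large systems, ignoring ages costs nothing to first order for unbounded sizes with rapidly varying tail. For the power-law tails of Theorem~\ref{thm:power}, it costs a factor that grows slowly with the allowed delay.

Several questions remain open. We have not found the exact optimal policies outside the DHR class, where the transition \eqref{eq:next} no longer preserves order. Theorem~\ref{thm:power} does not identify the leading constants. Finally, our argument relies on all servers being idle when a large job starts, so large jobs that need only part of the system call for another approach.

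\appendix

\section{Reduction to one vacation}
\label{app:rule}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
Consider a policy with $\E[T]<\infty$. A \emph{vacation} is a maximal interval with no large job in service. Vacations occupy a fraction $1-\lambda$ of time. Let $Q$ be the stationary number of waiting large jobs, and let $Z$ be the stationary amount of unfinished large-job work. Because the policy is size-blind and nonpreemptive,
\[
\E[Z]=\E[Q]+\lambda\E[S^2]/2<\infty,\qquad
\E[Z\mid\text{vacation}]=\E[Q\mid\text{vacation}].
\]
Over a renewal cycle, the increases and decreases of $Z^2$ balance. This gives
\[
2\big(\E[Z]-(1-\lambda)\E[Z\mid\text{vacation}]\big)=\lambda\big(2\E[Z]+\E[S^2]\big).
\]
Together with $\E[T]=1+\E[Q]/\lambda$, these identities yield the decomposition
\begin{equation}
\label{eq:decomp}
\Delta=\E[Q\mid\text{vacation}]/\lambda .
\end{equation}
By Wald's identity, $X$ is $\mu$ times the mean number of servers running small jobs. Hence $\eps$ is the fraction of server time during vacations that is idle.

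For a policy generated by a rule, $Q=N(v)$ at time $v$ of each run. If $\E[C]=\infty$, then $\E[T]=\infty$. If $\E[C]<\infty$, then $\E[N(\tau)^2]<\infty$ by \eqref{eq:poisson}. The busy period that follows then has finite expected cumulative response time, so $\E[T]<\infty$. In this case \eqref{eq:decomp} and the renewal-reward theorem give the stated formulas.

Finally, take any policy with $\E[T]<\infty$. Each vacation ends with the start of a large job, so the number $\nu$ of vacations in a cycle has finite mean. Define a rule as follows. Choose $j$ with probability $\Prob(\nu\ge j)/\E[\nu]$. Sample a history of the cycle up to the start of its $j$th vacation, conditionally on $\nu\ge j$. Then act as the policy would until that vacation ends.

All servers are idle at both ends of a vacation, and future arrivals are independent of the sampled history. So this is a rule. Its values of $\E[\tau]$ and $\E[W]$ are the policy's expected totals over the vacations of a cycle, divided by $\E[\nu]$. Its $C$ counts only the large jobs that arrive during the current vacation, and their number is at most $Q$. By \eqref{eq:decomp}, the rule has the same $\eps$ and no larger $\Delta$.
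\end{proof}

\section{Limits of grid rules}
\label{app:limits}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Clearly $\gamma_\delta\le\gamma$. Take any rule with $\E[C]<\infty$. Modify it so that, instead of starting job $m+1$, it drains and stops. This does not increase $\tau$, $B$, or $C$, and it changes nothing when $J\le m$. By dominated convergence, the gain converges to the original gain as $m\to\infty$. We may therefore assume that $J\le m$.

A $\delta$-rule can simulate this rule on a virtual clock. Whenever the simulation starts a job or stops, pause the virtual clock until the next grid point and perform the action there. At virtual time $v$, show the simulation the real arrivals in $[0,v]$. Real time is never behind virtual time. Real jobs keep running during pauses, so each completion is known, and its server is free, by the time the simulation needs it.

The $\delta$-rule has the same $B$, and it stops at a time $\tau'\in[\tau,\tau+(m+1)\delta]$. Its expected additional cumulative wait is at most $(m+1)\delta\lambda(\E[\tau]+(m+1)\delta)$. Its gain therefore converges to that of the given rule as $\delta\to0$.
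\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Put $\delta_j=0$ for convoys in continuous time, and let $k_j$ be the threshold of $\pi_j$. For a partial vector $a$, let $a+v$ be the vector in which every busy coordinate is increased by $v$. Define the \emph{timer}
\[
\omega_j(q,a)=\inf\{v\ge0:k_j(a+v)>q\}\in[0,\infty].
\]
Unless an arrival or a completion intervenes, $\pi_j$ fills the idle servers within $\delta_j$ after this timer expires.

\emph{A limiting threshold.} Each $\omega_j$ is symmetric and nonincreasing in $a$, nondecreasing in $q$, and zero at $q=0$. It satisfies
\[
\omega_j(q,a+v)=(\omega_j(q,a)-v)^+ .
\]
For fixed $q$ and a fixed set of busy servers, it follows that $\omega_j$ is either identically infinite or $1$-Lipschitz in the maximum norm. There are countably many such choices. By the Arzel\`a--Ascoli theorem and a diagonal argument, we may pass to a subsequence along which each of these functions converges locally uniformly, possibly to $\infty$.

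The limit $\omega$ has all the properties just listed. Let $k(a)$ be the number of $q\ge0$ with $\omega(q,a)=0$. Then $k$ is a threshold function with timer $\omega$. It depends only on the number of busy servers if every $k_j$ does. Let $\pi$ be its convoy.

\emph{Convergence of paths.} Run all the convoys with the same arrivals and the same sequence of sizes on each server. Given the history of $\pi$ at any event, its timer is determined. The times until the next arrival and until each completion are independent and have continuous distributions. Almost surely, then, there is never a tie for the next event of $\pi$. There are also only finitely many events in any bounded interval.

Suppose that, for all large $j$, the first $i$ events of $\pi_j$ are those of $\pi$, and that their times converge. Then the age vectors after event $i$ converge, and so do the timers and the completion times. Since there is no tie, the same statement holds for $i+1$. By induction, $\tau_j\to\tau$ almost surely. This includes the possibility $\tau=\infty$. On $\{\tau<\infty\}$ we also have $W_j\to W$ and $C_j\to C$.

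\emph{Convergence of performance.} By Lemma~\ref{lem:length}(a), $\sup_j\E[\tau_j^2]<\infty$ after discarding finitely many terms. Fatou's lemma gives $\E[\tau^2]<\infty$, so $\pi$ is a rule. Since $W_j\le n\tau_j$, uniform integrability gives $\E[\tau_j]\to\E[\tau]\ge1/\mu$ and $\E[W_j]\to\E[W]$. Fatou's lemma also gives $\E[C]\le\liminf_j\E[C_j]$. By Lemma~\ref{lem:rule}, $\pi$ has $\eps=e$ and $\Delta\le t$.
\end{proof}

\end{document}
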